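# Counting Without Conditioning: A Short Regret Analysis of Diminishing Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary bandit, the reward distributions change at unknown times. Li, Hsieh and Huang (2024) introduced diminishing exploration for this problem and bounded the regret of UCB combined with their schedule and an arbitrary change detector. Their proof is a recursion on conditional expectations, with an appeal to the analysis of UCB1 at each step. We give a self-contained proof consisting of one counting lemma and one pathwise inequality. Its only concentration step is a single application of Hoeffding's inequality. It yields their theorem in full generality, with a smaller additive constant. We also derive the $\mathcal O(\sqrt{KMT\log T})$ rate for the M-UCB and GLR detectors, with no dependence on the suboptimality gaps.

## 1 Introduction

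In a multi-armed bandit (MAB), a learner repeatedly selects one of $K$ arms and observes only the reward of that arm. The stochastic model keeps the reward distributions fixed, whereas the adversarial model lets them change at every round. The *piecewise-stationary bandit* lies between the two: its $T$ rounds form $M$ unknown segments, each of which is stochastic.

A common strategy runs UCB, forces occasional pulls of every arm, and restarts when a change detector raises an alarm. Li et al. (2024) showed how to schedule the forced pulls without knowing $M$. Their main result, Theorem 4.1 of that paper, bounds the regret for any detector in terms of its delays and error probabilities. Two features complicate the proof: (i) *Conditioning on the detector*: the regret is unrolled one segment at a time, under a conditional law that changes at each step. In particular, UCB is analyzed given that no false alarm will occur. This event depends on the rewards, so their independence is no longer available without further argument. (ii) *An imported stationary analysis*: the central estimate is delegated to Auer et al. (2002), whose proof controls two confidence intervals separately and sums over a time and two sample sizes.

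We avoid both by counting pulls in the *aligned* rounds, those in which the restarts have kept step with the changes. The argument is simpler in three respects.

**No Conditional Analysis**: A false alarm merely ends a stretch of aligned rounds early. The bound on their cost does not involve the detector.

**One Concentration Step**: A mistaken UCB choice makes the difference of two sample means deviate by an amount that depends only on the two sample sizes. We need neither separate confidence intervals nor a sum over time.

**No Recursion**: One inequality, valid on every sample path, accounts for all other rounds.

Our results are: (i) a complete proof of the main theorem of Li et al. (2024), contained in Appendix B.1; and (ii) as a supplement, gap-free rates for their two detectors. Table 1 compares the proof with its closest relatives.

*Table 1: Analyses of bandit algorithms with restarts. The first four concern other algorithms or settings.*

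| Reference | Bandit uses forced samples | Treatment of segments | Stationary step |
|---|---|---|---|
| Cao et al. (2019) | Yes | Conditional recursion | UCB1 analysis |
| Besson et al. (2022) | Yes | Good events, conditioning at restarts | Two kl-UCB deviation terms |
| Huang et al. (2025) | No | Good events | Black box |
| Li et al. (2026) | No, in the analysis | Conditional recursion | Black box |
| Li et al. (2024) | Yes | Conditional recursion | UCB1 analysis |
| **This paper** | Yes | One pathwise inequality | One Hoeffding bound |

### 1.1 Related Work

**Piecewise-Stationary Bandits With Change Detection.** Liu et al. (2018) and Cao et al. (2019) combine UCB with a detector and a constant exploration rate. The recursion of Li et al. (2024) follows the pattern of Cao et al., and Li et al. (2026) retain it for restless bandits. Besson et al. (2022) instead separate the runs in which all alarms are timely from the rest, as do Huang et al. (2025) and Gerogiannis et al. (2026). Our inequality (6) is a pathwise form of that idea. The modular theorems of Huang et al. (2025) and Li et al. (2026) withhold the forced samples from the base algorithm, so they do not cover the algorithm studied here.

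**Analyses of UCB in Stationary Bandits.** The sample threshold $8\log T/\Delta^2$ is due to Auer et al. (2002). Drawing the rewards in advance is the standard stack model (Lattimore and Szepesvári, 2020, Section 4.6). Kalvit and Zeevi (2020) apply Hoeffding's inequality to a comparison of two UCB1 indices when studying how two equally good arms share the pulls. We use such a comparison to bound regret. Krishnamurthy (2025) gives a short treatment of optimistic algorithms at a fixed confidence level. That treatment does not provide the constants needed here, where the confidence level restarts with each alarm.

## 2 Problem Formulation

**Piecewise-Stationary Bandit Environment.** Fix times $0=\nu_0<\nu_1<\dots<\nu_M=T$. Segment $i$ consists of the rounds in $(\nu_{i-1},\nu_i]$ and has length $s_i$. In this segment, arm $k$ produces independent rewards with a law $f_k^{(i)}$ on $[0,1]$ and mean $\mu_k^{(i)}$. The suboptimality gaps and the change magnitudes are
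$$\Delta_k^{(i)}=\max_{k'}\mu_{k'}^{(i)}-\mu_k^{(i)},\qquad \delta^{(i)}=\max_k\big|\mu_k^{(i+1)}-\mu_k^{(i)}\big|.$$

**Regret Minimization.** If $A_t$ is the arm played in round $t$, the dynamic regret is
$$\mathcal R(T)=\mathbb E\sum_{i=1}^M\ \sum_{t=\nu_{i-1}+1}^{\nu_i}\Delta^{(i)}_{A_t}.$$

**Concentration.** Take two independent samples, consisting of $n$ and $m$ independent $[0,1]$-valued variables. Let $\xi$ and $\xi'$ be the sample means minus their expectations. Hoeffding's inequality (1963, Theorem 2), applied to all $m+n$ summands, states that
$$\mathbb P(\xi-\xi'\ge x)\le\exp\Big(-\frac{2x^2}{1/m+1/n}\Big),\qquad x\ge0.\tag{1}$$

## 3 The Framework: Diminishing Exploration

This section recalls the algorithm of Li et al. (2024).

### 3.1 Diminishing Exploration

Fix $\alpha>0$ and put $\kappa=K/(2\alpha)$. The *age* of a round is the time elapsed since the last alarm before it, or since time $0$ if there is none. Exploration sessions are scheduled at ages $u_1<u_2<\cdots$, where
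$$u_{j+1}=\big\lceil(\sqrt{u_j}+\kappa)^2\big\rceil.\tag{2}$$
Initially $u_1=\lceil(\alpha-\kappa/2)^2\rceil$. After an alarm, the analysis of Li et al. uses this value again, while their pseudocode uses $u_1=1$. Our proofs cover both choices.

### 3.2 Integrating Change Detectors With Diminishing Exploration

A detector is any rule, possibly randomized, that decides from the observations so far whether to raise an alarm. Let $n_k$ and $\hat\mu_k$ be the number and the mean of the stored samples of arm $k$.

> **Algorithm 1: CD-UCB with diminishing exploration.** Start with $\tau=0$, $u=u_1$ and no samples. In round $t$, let $a=t-\tau$.
>
> 1. If $u\le a<u+K$, play arm $a-u+1$. This pull is *forced*.
> 2. Otherwise, play an arm maximizing the index $\hat\mu_k+\sqrt{2\log a/n_k}$, which is $+\infty$ when $n_k=0$. If $a=u+K$, also advance $u$ by (2).
> 3. Store the reward and consult the detector. On an alarm, set $\tau=t$ and $u=u_1$, and erase all samples.

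## 4 Regret Analysis

Let $\tau_i$ be the time of the $i$-th alarm, with $\tau_0=0$ and with $\tau_i=\infty$ if there is no such alarm. For arbitrary delay allowances $h_i\ge0$, define
$$F_i=\{\tau_i<\nu_i\}\quad(1\le i\le M),\qquad D_i=\{\tau_i\le\nu_i+h_i\}\quad(1\le i<M).$$
Bars denote complements and juxtaposition denotes intersection. The event $G_i=\overline F_iD_i$ says that alarm $i$ is timely, and $G_0$ is the sure event. A term conditioned on a null event is read as zero.

**Theorem 4.1.** *For every environment, every detector and every $\alpha>0$, Algorithm 1 satisfies*
$$\begin{aligned}\mathcal R(T)\le{}&\underbrace{\sum_{i=1}^MC_i}_{(a)}+\underbrace{2\alpha\sqrt{MT}}_{(b)}+\underbrace{\sum_{i=1}^{M-1}\mathbb E[\tau_i-\nu_i\mid G_{i-1}G_i]}_{(c)}\\&+\underbrace{T\sum_{i=1}^M\mathbb P(F_i\mid G_{i-1})+T\sum_{i=1}^{M-1}\mathbb P(\overline D_i\mid G_{i-1}\overline F_i)}_{(d)},\end{aligned}\tag{3}$$
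*where*
$$C_i=8\sum_{k:\,\Delta_k^{(i)}>0}\frac{\log T}{\Delta_k^{(i)}}+\frac52\sum_{k=1}^K\Delta_k^{(i)}.$$

The theorem of Li et al. (2024) is the case $h_{M-1}=s_M$, with the larger coefficient $\frac52+\frac{\pi^2}3+K$ in place of $\frac52$.

Terms (a) and (b) pay for the UCB choices and the forced pulls in aligned rounds. Terms (c) and (d) bound the expected number of other rounds. The proof is in Appendix B.1.

### 4.1 Integration With Change Detectors

We now specialize to the two detectors in Appendix A. Let $K,T\ge2$ and $\alpha=c\sqrt{K\log(KT)}$ for a fixed $c>0$. Given the sample sizes $d_i$ specified below, put
$$h_i=\big(\alpha+5(d_i+2)\kappa\big)\sqrt{s_i}\quad(1\le i<M),\qquad h_0=h_M=0.$$

**Assumption 4.2.** For some $\delta\in(0,1]$, every change satisfies $\delta^{(i)}\ge\delta$. Every segment satisfies $s_i\ge2\max\{h_{i-1},h_i\}$.

For fixed $\delta$ we have $h_i=\mathcal O(\sqrt{Ks_i\log(KT)})$. Up to constant factors, the length condition is no stronger than those of Li et al. (2024). These are their Assumption 4.5 for GLR and their Assumption 4.3 for M-UCB. We read the latter with $s_0=s_1$, so that it also constrains the first segment.

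**The change detector of M-UCB.** Put $L=\log(2KT^2)$. Let $w$ be the least even integer with $w\ge4\delta^{-2}\big(\sqrt L+\sqrt{\log(2T)}\big)^2$, and set $d_i=w/2$. Take any $b\in[\sqrt{wL/2},\sqrt{wL}]$. This range includes both the threshold displayed by Li et al. and the one used in their proof.

**Corollary 4.3 (Regret bound of M-UCB).** *Under Assumption 4.2, Algorithm 1 with this detector has $\mathcal R(T)=\mathcal O(\delta^{-2}\sqrt{KMT\log T})$.*

**The change detector of GLR-UCB.** Take any threshold $\beta=\mathcal O(\log T)$ with $\beta\ge2\log T+6\log(1+\log T)$. The threshold in Section 4.1 of Li et al. has these properties. Set $d_i=\big\lceil(\sqrt\beta+\sqrt{2\log T})^2/(\delta^{(i)})^2\big\rceil$. This detector does not need to know $\delta$.

**Corollary 4.4 (Regret bound of GLR-UCB).** *Under Assumption 4.2, Algorithm 1 with this detector has $\mathcal R(T)=\mathcal O(\delta^{-2}\sqrt{KMT\log T})$.*

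**Discussion.** The implied constants depend only on $c$ and on the constant in $\beta=\mathcal O(\log T)$. The explicit bounds of Li et al. also contain the inverse gaps in (a) and a delay term of order $\sqrt{MT}\log T$. The proofs in Appendix B.2 remove both.

## 5 Concluding Remarks

The general regret bound for diminishing exploration follows from a count of pulls that ignores the detector, together with a count of rounds that uses only the alarm times. It requires no separation between changes. The rates for specific detectors do still require separation. We have not treated the extension of Li et al. (2024) in which some alarms are skipped.

## A Change Detection Algorithms

Both detectors examine the stored samples $Z_1,\dots,Z_n$ of the arm just played. Write $\bar Z_{p:q}$ for the mean of $Z_p,\dots,Z_q$, and $\mathrm{kl}$ for the Bernoulli relative entropy.

**Change Detector of M-UCB** (Cao et al., 2019). It fires if $n\ge w$ and the sums of the two halves of the last $w$ samples differ by more than $b$.

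**Change Detector of GLR-UCB** (Besson et al., 2022). It fires if, for some split $1\le m<n$,
$$m\,\mathrm{kl}(\bar Z_{1:m},\bar Z_{1:n})+(n-m)\,\mathrm{kl}(\bar Z_{m+1:n},\bar Z_{1:n})\ge\beta.$$

## B Proof Detail

### B.1 Proof of Theorem 4.1

The *aligned* rounds of segment $i$ are
$$I_i=\{t:\ \nu_{i-1}\le\tau_{i-1}<t\le\min(\tau_i,\nu_i)\}.$$
Let $N_{i,k}$ count the pulls of arm $k$ in $I_i$, and let $U=T-\sum_i|I_i|$ count the unaligned rounds. Every gap is at most one, so
$$\mathcal R(T)\le\sum_{i,k}\Delta_k^{(i)}\,\mathbb EN_{i,k}+\mathbb EU.\tag{4}$$

For each pair $(i,k)$, draw in advance two i.i.d. sequences with law $f_k^{(i)}$, a *main stack* and a *spare stack*, with all stacks independent. A pull of arm $k$ in round $t$ of segment $i$ reads the next entry of the main stack if $t\in I_i$, and of the spare stack otherwise. Whether $t\in I_i$ is settled before round $t$. Hence each reward has the correct law given the past, and the distribution of the run is unchanged. A nonempty $I_i$ is an interval that begins with empty memory. Throughout $I_i$, therefore, the stored samples of each arm are a prefix of its main stack.

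**Lemma B.1 (Pulls in aligned rounds).** *If $\Delta=\Delta_k^{(i)}>0$ and $\ell=8\log T/\Delta^2$, then*
$$\mathbb EN_{i,k}\le\ell+\frac{2\alpha\sqrt{s_i}}K+\frac52.$$

*Proof.* Ages in $I_i$ are at most $s_i$, and (2) gives $\sqrt{u_j}\ge(j-1)\kappa$. Each session forces arm $k$ at most once, so at most $1+2\alpha\sqrt{s_i}/K$ of its pulls in $I_i$ are forced. At most $1+\ell$ of its pulls in $I_i$ occur while it has at most $\ell$ stored samples.

Consider any other pull of $k$ in $I_i$, at age $a$. Arm $k$ then has $n>\ell$ samples, and a fixed optimal arm has $m$ samples. The index of $k$ is finite and maximal, so $m\ge1$. Let $\xi_n$ and $\xi_m^*$ be the centered means of the first $n$ and $m$ entries of the respective main stacks, and put $r_j=\sqrt{2\log a/j}$. Since $n>\ell$ and $a\le T$, we have $\Delta\ge2r_n$. Comparing the two indices and using $a\ge m+n$ gives
$$\xi_n-\xi_m^*\ \ge\ \Delta-r_n+r_m\ \ge\ r_n+r_m\ \ge\ \sqrt{2\Big(\frac1m+\frac1n\Big)\log(m+n)}.\tag{5}$$

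For a fixed pair $(m,n)$, the inequality between the two ends of (5) concerns the stacks alone. By (1), it has probability at most $(m+n)^{-4}$. Distinct pulls of $k$ have distinct values of $n$, so no pair is used twice. The expected number of these pulls is thus at most
$$\sum_{m,n\ge1}(m+n)^{-4}\le\sum_{j\ge2}j^{-3}\le\frac12.$$
Adding the three counts proves the lemma. ∎

*Proof of Theorem 4.1.* Multiply the bound of Lemma B.1 by $\Delta_k^{(i)}\le1$ and sum over $i$ and $k$. Since $\sum_i\sqrt{s_i}\le\sqrt{MT}$, the sum in (4) is at most (a) + (b).

Next, on every sample path,
$$U\le\sum_{i=1}^{M-1}(\tau_i-\nu_i)\mathbf 1_{G_{i-1}G_i}+T\sum_{i=1}^M\mathbf 1_{G_{i-1}F_i}+T\sum_{i=1}^{M-1}\mathbf 1_{G_{i-1}\overline F_i\overline D_i}.\tag{6}$$
Indeed, every term on the right is nonnegative. If one of $G_1,\dots,G_{M-1},\overline F_M$ fails, the first failure contributes $T\ge U$. If none fails, then $\tau_i\ge\nu_i$ for all $i\le M$, so the unaligned rounds of segment $i$ lie in $(\nu_{i-1},\tau_{i-1}]$. The first sum bounds their total number.

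Take expectations in (6). For any variable $Z$ that is nonnegative on an event $B$, we have $\mathbb E[Z\mathbf 1_B]\le\mathbb E[Z\mid B]$. Applying this to each term gives $\mathbb EU\le$ (c) + (d), which proves (3). ∎

### B.2 Proof of Integration With Change Detectors

This subsection is needed only for Corollaries 4.3 and 4.4. We use the parameters of Section 4.1 and Assumption 4.2 throughout. The first lemma shows that the schedule supplies enough samples.

**Lemma B.2 (Supply of samples).** *Let $1\le i<M$ and $0\le x\le s_i$. Unless an alarm interrupts it, the schedule forces every arm at least $d_i$ times at ages in $(x,x+h_i]$.*

*Proof.* Write $s=s_i$ and $g=5\kappa\sqrt s$. From $s\ge2h_i$ we get $\sqrt s\ge\max\{\alpha,\kappa\}$, and hence $\kappa\sqrt s\ge\max\{K/2,\kappa^2\}\ge1$. It follows that $g\ge K$, that $u_1\le\alpha^2+\kappa^2+1\le\alpha^2+g$, and that
$$u_{j+1}-u_j\le2\kappa\sqrt{2s}+\kappa^2+1\le g\qquad\text{whenever }u_j\le2s.$$

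Lay out $d_i+2$ consecutive intervals of the form $(y,y+g]$, starting at $y=x+\alpha^2$. They lie in $(x,x+h_i]\subseteq(0,2s]$, and by the bounds above each contains some $u_j$. Choose one $u_j$ from each interval except the first and the last. Its predecessor is at least $\alpha^2$, so $u_j-u_{j-1}>2\kappa\alpha=K$. Algorithm 1 therefore sets $u=u_j$ before age $u_j$, and this session pulls all $K$ arms. It ends by age $x+h_i$ because $g\ge K$. ∎

The next two lemmas bound the failure events in (6). The reductions of the GLR statistic, to the true mean in the first and by Pinsker's inequality in the second, follow Besson et al. (2022).

**Lemma B.3 (Probability of false alarm).** *For either detector and $1\le i\le M$, we have $\mathbb P(G_{i-1}F_i)=\mathcal O(K/T)$.*

*Proof.* On this event $\tau_i\in I_i$, so the detector fires on a prefix of one of the $K$ main stacks of segment $i$. It suffices to show that it fires within the first $T$ entries of an i.i.d. sequence $Z_1,Z_2,\dots$ in $[0,1]$ with probability $\mathcal O(1/T)$.

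For M-UCB, (1) shows that each of at most $T$ windows triggers an alarm with probability at most $2e^{-2b^2/w}\le1/(KT^2)$.

For GLR, let $\mu=\mathbb EZ_1$. We use the following inequality of Garivier (2013, Theorem 1 and Equation (5)), valid for $x>0$:
$$\mathbb P\Big(\max_{r\le T}r\,\mathrm{kl}(\bar Z_{1:r},\mu)\ge x\Big)\le2e\lceil x\log T\rceil e^{-x}.$$
The pooled mean $\bar Z_{1:n}$ maximizes $p\mapsto\sum_{j\le n}[Z_j\log p+(1-Z_j)\log(1-p)]$. Replacing it by $\mu$ can therefore only increase the GLR statistic. So an alarm with split $m$ implies $V+V'\ge\beta$, where
$$V=m\,\mathrm{kl}(\bar Z_{1:m},\mu),\qquad V'=\max_{r\le T}r\,\mathrm{kl}(\bar Z_{m+1:m+r},\mu).$$

These variables are independent and nonnegative. With $q=2e\lceil\beta\log T\rceil$, each is at least $x$ with probability at most $qe^{-x}$, for every real $x\le\beta$. If $V+V'\ge\beta$, then $V\ge j$ and $V'\ge\beta-j-1$ for some integer $0\le j\le\beta$. Hence
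$$\mathbb P(V+V'\ge\beta)\le(\beta+1)q^2e^{1-\beta}=\mathcal O(\log^5T)\,e^{-\beta}=\mathcal O(T^{-2}).$$
Summing over $m\le T$ finishes the proof. ∎

**Lemma B.4 (Probability of late detection).** *For either detector and $1\le i<M$, we have $\mathbb P(G_{i-1}\overline F_i\overline D_i)\le1/T$.*

*Proof.* Fix an arm whose mean changes by $\delta^{(i)}$ at $\nu_i$. Put $d=d_i$ and $y=\sqrt{2\log T/d}$.

On the event in question, no alarm occurs in $(\tau_{i-1},\nu_i+h_i]$. Assumption 4.2 gives $h_i\le\nu_i-\tau_{i-1}\le s_i$ and $\nu_i+h_i\le\nu_{i+1}$. Apply Lemma B.2 with $x=0$ and with $x=\nu_i-\tau_{i-1}$. The arm has some number $m\ge d$ of old samples at time $\nu_i$, and it receives at least $d$ new samples by time $\nu_i+h_i$. The old samples are a prefix of its main stack for segment $i$. The new ones are a prefix of its spare stack for segment $i+1$.

When the $d$-th new sample arrives, compare the mean of the new samples with that of a reference block. For M-UCB this block is the last $d$ old samples, and for GLR it is all $m$ old samples. If the absolute difference $z$ exceeded $\delta^{(i)}-y$, the detector would fire:

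- For M-UCB, $dz>d(\delta-y)\ge\sqrt{2dL}\ge b$.
- For GLR, Pinsker's inequality $\mathrm{kl}(p,p')\ge2(p-p')^2$ bounds the statistic below by $\frac{2md}{m+d}z^2\ge dz^2\ge\beta$.

Thus, for some $d\le m\le T$, the difference of the two stack means, signed in the direction of the change, falls short of its expectation $\delta^{(i)}$ by at least $y$. For each fixed $m$, (1) bounds the probability of this by $e^{-dy^2}=T^{-2}$. A union bound over $m$ completes the proof. ∎

*Proof of Corollaries 4.3 and 4.4.* We may assume $KM\le T$, since otherwise $\mathcal R(T)\le T\le\sqrt{KMT}$.

First we remove the gaps from Lemma B.1. Write $x_{i,k}=\mathbb EN_{i,k}$. The bound of that lemma remains true with $\ell$ replaced by $\min\{x_{i,k},\ell\}\le\sqrt{x_{i,k}\ell}$. Therefore
$$\Delta_k^{(i)}x_{i,k}\le\sqrt{8x_{i,k}\log T}+\frac{2\alpha\sqrt{s_i}}K+\frac52.$$
Since $\sum_{i,k}x_{i,k}\le T$, the Cauchy–Schwarz inequality and (4) give
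$$\mathcal R(T)\le\sqrt{8KMT\log T}+2\alpha\sqrt{MT}+\tfrac52KM+\mathbb EU.$$

By (6) and Lemmas B.3 and B.4, we have $\mathbb EU\le\sum_ih_i+\mathcal O(KM)$. As $K\le T$, both detectors have $d_i=\mathcal O(\delta^{-2}\log T)$, so
$$\sum_ih_i=\mathcal O\big(\delta^{-2}\sqrt{K\log T}\big)\sum_i\sqrt{s_i}=\mathcal O\big(\delta^{-2}\sqrt{KMT\log T}\big).$$
Finally, $\alpha=\mathcal O(\sqrt{K\log T})$ and $KM\le\sqrt{KMT}$. Both corollaries follow. ∎
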